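# Algorithm Portfolios That Share Bounds: Tight Approximation and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithm portfolios whose heuristics share what they find, and whose scheduler reacts to what it observes. Existing guarantees for portfolio scheduling assume that runs do not influence one another. We allow arbitrary influence, and require only that $d$ shared bounds never get worse. For any class of scheduling policies with a classification oracle, we compute in polynomial time a portfolio whose running time is within a factor $2d+\epsilon$ of the best bound that drift analysis can certify for a policy in the class. Achieving $2d-\epsilon$ is NP-hard. With one bound, the benchmark is the true running time of any policy whose remaining time is a non-increasing function of that bound. The same ratio is achieved online, on arbitrary instances, simultaneously for every instance feature. The results extend to time-varying schedules, to anytime objectives and, with a logarithmic ratio, to arbitrary shared information.

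## 1 Introduction

Heuristics for hard optimization problems can help one another. A solution found by local search lets branch-and-bound prune its tree, and the next solution found by branch-and-bound gives local search a new starting point. Such a team can solve an instance that none of its members would solve alone. Which member should run next depends on the instance and on how far the search has come.

Streeter and Smith [1] showed how to learn schedules that are near-optimal simultaneously for every feature of the instances. They left two aspects of portfolio design open: reacting to the observed behavior of the heuristics, and sharing information such as upper and lower bounds. Both undermine the covering structure on which their analysis rests. A run may be useless until several others have prepared the way for it. A good policy may also pass through states that the learner never sees.

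In this paper we address the two aspects together. The main idea is a rule for assigning credit: *an improvement of a bound is worth the time that the current portfolio spends in the range of values that the improvement covers.* Credit is linear in the policy being evaluated. We show that a portfolio is near-optimal if no competitor would earn more credit than it does on the portfolio's own states.

Two limitations should be stated at the outset. First, we compare our true running time with a competitor's *certified* running time, defined below. The two notions agree in several natural settings, and no constant ratio is possible against the true running time of arbitrary policies unless P = NP. Second, our results are theoretical, and we report no experiments.

### 1.1 Formal setup

There are $k$ *actions*. An action $a=(h,\tau_a)$ runs heuristic $h$ for a positive integer time $\tau_a$, which is charged in full.

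An instance $x$ has a finite set of unsolved states, all reachable from a start state $s_0$, and one solved state $\top$. Action $a$ leads from $s$ to $s'$ with probability $P_x(s'\mid s,a)$. A state may contain incumbent solutions, learned clauses and suspended runs.

Each state has $d$ real-valued *bounds* $q_1(s),\dots,q_d(s)$, oriented so that larger is better. We set $q_b(\top)=\infty$. Our only assumption is that **no transition decreases a bound**. Sharing an incumbent corresponds to $d=1$, and sharing upper and lower bounds to $d=2$.

Each state also has an *observation* $o(s)$ in a finite set $\mathcal O$. It may include instance features, bounds and search statistics.

**Definition (policy).** *A policy $\pi$ maps each observation $o$ to a distribution $\pi(\cdot\mid o)$ of time shares. It is executed by repeatedly drawing an action with probability proportional to $\pi(a\mid o)/\tau_a$.*

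We write $\pi(a\mid s)$ for $\pi(a\mid o(s))$, and $T(\pi,x)$ for the expected time $\pi$ takes to solve $x$. The transition rates of $\pi$, and the rate at which it decreases a function $f$, are

$$K_\pi(s,s')=\sum_a\frac{\pi(a\mid s)}{\tau_a}P_x(s'\mid s,a),\qquad D_\pi f(s)=\sum_{s'}K_\pi(s,s')\,\bigl(f(s)-f(s')\bigr).$$

**Definition (certified time).** *A certificate for $\pi$ on $x$ is a function $\Psi(s)=\sum_b\psi_b(q_b(s))$, where each $\psi_b$ is non-increasing and $\psi_b(\infty)=0$, such that $D_\pi\Psi(s)\ge1$ at every unsolved state. The certified time $V(\pi,x)$ is the infimum of $\Psi(s_0)$ over all certificates, or $\infty$ if there is none.*

Thus $V$ is the best bound that additive drift analysis [5] gives with potentials of this form. The certificate may be different on every instance, and our algorithms never see it.

**Proposition 1.** *We always have $T(\pi,x)\le V(\pi,x)$. For $d=1$, the following also hold.*

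*(a) $V(\pi,x)$ is the worst-case expected time of $\pi$ when, before each action, an outsider may replace the state by one whose bound is at least as good.*

*(b) If the expected remaining time of $\pi$ is a non-increasing function of the bound, then $V(\pi,x)=T(\pi,x)$.*

*Proof.* The condition $D_\pi\Psi\ge1$ says that the expected decrease of $\Psi$ in one step is at least the expected duration of that step. Summing over steps bounds the expected time by $\Psi(s_0)$. This remains true with an outsider, who can only decrease $\Psi$.

Conversely, the worst-case expected time from a given bound is non-increasing in that bound. When finite, it satisfies the one-step condition, which proves (a). In (b), the remaining time, when finite, satisfies the condition with equality. □

To illustrate (b), suppose that the state consists of a single shared bound. If every improvement moves the bound to its next value, then $V=T$ for *every* policy.

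Suppose instead that starting an action from a better bound gives a stochastically better result. Two executions that use the same actions can then be coupled so that the leader stays ahead. Hence $V=T$ for every policy whose shares depend only on the instance, and for every policy that is optimal for $x$ from all states.

We are given a finite class $\Pi$ of policies. In the *offline* setting, the transition tables of a set $\mathcal X$ of training instances are part of the input. In the *online* setting, we face an arbitrary sequence of instances, fixed in advance. We see only the features of each instance, and the observations and bounds along the executions we pay for.

### 1.2 Summary of results

In §2 we review the results we build on. In §3 we define the credit rule and prove the two inequalities behind all of our algorithms.

In §4 we determine the offline approximation threshold. Ratio $2d+\epsilon$ is achievable in polynomial time, and ratio $2d-\epsilon$ is NP-hard. The threshold is therefore 2 for a shared incumbent and 4 for shared upper and lower bounds.

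In §5 we achieve ratio $2d+\epsilon$ online, simultaneously for each feature. The additive term is logarithmic in $|\Pi|$. It does not depend on the number of instances, states or bound values. We also obtain ratio $O(d)$ against schedules of policies, a benchmark that includes the schedules of [1] up to a constant factor.

In §6 we treat anytime objectives. We also allow shared information from any partial order with $N$ elements, and any monotone certificate. The offline ratio is then $O(\log N)$, which is optimal up to a factor $O(\log\log N)$.

## 2 Background

When runs do not interact, a greedy algorithm gives a 4-approximation to the best schedule, and $4-\epsilon$ is NP-hard [2, 3]. The same ratio can be approached online [4]. Streeter and Smith [1] obtain it simultaneously for each Boolean feature, with additive term $O(n^{3/4})$ on $n$ instances.

Our proofs use two published results.

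**Theorem 1** (Hazan and Kale [6]; see [7, Chapter 7]). *Let $\mathcal K$ be a polytope of diameter $D$, given by a linear optimization oracle. There is a deterministic online algorithm that makes one oracle call per round and chooses points $w_t\in\mathcal K$ with the following guarantee. For any adaptively chosen vectors $g_1,\dots,g_n$ of norm at most $R$,*

$$\max_{w\in\mathcal K}\sum_{t=1}^n\langle g_t,w-w_t\rangle=O\bigl(DRn^{3/4}\bigr).$$

A LABEL COVER instance is a bipartite graph with a map $f_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $f_e$ maps the label of $u$ to the label of $v$.

**Theorem 2** (Arora *et al.* [8]; Raz [9]). *For every $\delta>0$ there are alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\delta$ fraction can.*

## 3 Assigning Credit

Let $\nu$ be a measure on the unsolved states of an instance, with total mass $|\nu|<\infty$. Define

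$$C_\nu(s)=\sum_{b=1}^d\nu\{u:q_b(u)\ge q_b(s)\},\qquad G_\nu(\pi)=\sum_s\nu(s)\,D_\pi C_\nu(s).$$

A transition from $s$ to $s'$ earns credit $C_\nu(s)-C_\nu(s')\ge0$. The total credit $G_\nu(\pi)$ is linear in $\pi$, with non-negative coefficients.

We will take $\nu$ to be the *occupation measure* of our own policy $p$. That is, $\nu(s)$ is the expected time $p$ spends on actions started in $s$. For example, if $p$ spends 40 seconds on average with its bound in $[10,15)$, then an action that moves the bound from 10 to 15 earns 40.

**Lemma 1.** *Let $\nu$ be the occupation measure of $p$, where the execution may be stopped between actions. Then $G_\nu(p)\le d\,|\nu|$.*

*Proof.* The expected number of times action $a$ is started in state $s$ is $\nu(s)p(a\mid s)/\tau_a$. So $G_\nu(p)$ is the expected credit earned along an execution. This credit telescopes to at most $C_\nu(s_0)=d|\nu|$. □

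The next lemma says that a fast policy earns a lot of credit under *every* measure, including measures on states it would never visit.

**Lemma 2.** *For every policy $\pi$ and every measure $\nu$,*

$$G_\nu(\pi)\ \ge\ \frac{|\nu|^2}{2\,V(\pi,x)}.$$

*Proof.* If $\pi$ has no certificate there is nothing to prove, so fix a certificate $\Psi$. Let $c_b(s)$ and $\theta_b(s)$ be the results of applying $D_\pi$ to the $b$-th summands of $C_\nu$ and $\Psi$, respectively. These numbers are non-negative, and $\sum_b\theta_b(s)\ge1$. Write $c=\sum_bc_b$.

Fix $\sigma>0$ and let

$$A_b=\{s:\ \theta_b(s)>0\text{ and }c_b(s)\le\sigma\theta_b(s)\}.$$

We claim that $\nu(A_b)\le\sigma\psi_b(q_b(s_0))$. Consider the function

$$F(y)=\nu\{u\in A_b:q_b(u)\ge y\}-\sigma\psi_b(y)$$

on the finitely many values taken by $q_b$, including $\infty$. Suppose that its maximum is positive, and let $y$ be the largest maximizer. Then $y$ is finite, because $F(\infty)=0$. Some $s\in A_b$ has $q_b(s)=y$, since otherwise the next larger value would also be a maximizer.

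Every transition from $s$ either leaves $q_b$ unchanged or strictly decreases $F$. The latter has positive rate, because $\theta_b(s)>0$. Restricting $\nu$ to $A_b$ can only reduce the mass of an interval of values, so

$$0<D_\pi(F\circ q_b)(s)\le c_b(s)-\sigma\theta_b(s)\le0 .$$

This contradiction shows that $F\le0$. Evaluating $F$ at $q_b(s_0)$ proves the claim.

A state outside all the sets $A_b$ has $c(s)>\sigma\sum_b\theta_b(s)\ge\sigma$. Hence $\nu\{c\le\sigma\}\le\sigma\Psi(s_0)$, and

$$G_\nu(\pi)=\int_0^\infty\nu\{c>\sigma\}\,d\sigma\ \ge\int_0^\infty\bigl(|\nu|-\sigma\Psi(s_0)\bigr)^+d\sigma=\frac{|\nu|^2}{2\Psi(s_0)}.$$

Taking the infimum of $\Psi(s_0)$ completes the proof. □

Together, the lemmas show that $G_\nu(\pi)\le G_\nu(p)$ implies $T(p,x)\le2d\,V(\pi,x)$. It therefore suffices to have small regret with respect to a linear function.

## 4 The Offline Problem

### 4.1 Approximation algorithm

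We regard policies as vectors indexed by pairs $(o,a)$. The class $\Pi$ may be exponentially large. We access it through an oracle that maximizes a linear function over $\Pi$, which is a cost-sensitive classification problem. When $\Pi$ consists of all maps from observations to actions, the oracle is trivial. Let $\pi_{\rm unif}$ be the policy that gives every action share $1/k$.

---

**Algorithm CREDIT**

Initialization: start the algorithm of Theorem 1 on the convex hull of $\Pi$.

For $t$ from 1 to $n$:

1. Obtain $w_t$, and let $p_t=(1-\epsilon)w_t+\epsilon\,\pi_{\rm unif}$.
2. Compute the occupation measure $\nu_x$ of $p_t$ on each $x\in\mathcal X$. Let $T_t=\sum_x|\nu_x|$.
3. Feed back the linear function $g_t=\frac1{dT_t}\sum_xG_{\nu_x}$.

Return the policy $p_t$ with the smallest $T_t$.

---

**Theorem 3.** *Let $0<\epsilon\le\frac12$, and suppose that some policy has finite certified time on all of $\mathcal X$. With a number of steps and oracle calls polynomial in the input size and $1/\epsilon$, **CREDIT** returns a policy $p$ such that, for every $\pi$ in the convex hull of $\Pi$,*

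$$\sum_{x\in\mathcal X}T(p,x)\ \le\ 2d\,(1+4\epsilon)\sum_{x\in\mathcal X}V(\pi,x).$$

*Proof.* Every share of $p_t$ is at least $\epsilon/k$. So any certificate for any policy becomes a certificate for $p_t$ when multiplied by $k/\epsilon$. The occupation measures are therefore finite, and they can be found by solving linear systems.

By Lemma 1, $\langle g_t,p_t\rangle\le1$. Since $g_t\ge0$, this gives

$$\|g_t\|_1\le k/\epsilon\qquad\text{and}\qquad\langle g_t,w_t\rangle\le\frac1{1-\epsilon}\le1+2\epsilon .$$

The convex hull of $\Pi$ has diameter at most $\sqrt{2|\mathcal O|}$. By Theorem 1, polynomially many rounds bring the average regret below $\epsilon$. To keep bit lengths polynomial, we round $g_t$ down by at most $\epsilon$ in $\ell_1$ norm before feeding it back. It follows that $\langle g_t,\pi\rangle\le1+4\epsilon$ in some round $t$.

On the other hand, Lemma 2 and the Cauchy–Schwarz inequality give

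$$\langle g_t,\pi\rangle\ \ge\ \frac1{dT_t}\sum_x\frac{|\nu_x|^2}{2V(\pi,x)}\ \ge\ \frac{T_t}{2d\sum_xV(\pi,x)}.$$

Comparing the two bounds proves the theorem. □

### 4.2 Hardness of approximation

**Theorem 4.** *For every fixed $d\ge1$ and $\epsilon>0$, it is NP-hard to find a policy $p$ with*

$$\sum_xT(p,x)\le(2d-\epsilon)\min_{\pi\in\Pi}\sum_xV(\pi,x).$$

*This holds with unit durations, and with $\Pi$ the class of all maps from observations to actions. If $V$ is replaced by $T$, then every constant ratio is NP-hard, even for $d=1$.*

*Proof.* Fix an integer $r\ge4$, and set

$$m=2dr^3,\qquad L=\left\lfloor 2dm\,\frac{r-1}{r+1}\right\rfloor,\qquad\delta=\frac1{rL^2}.$$

Take a LABEL COVER instance from Theorem 2. The actions are the labels in $\Sigma$. Create one training instance for each edge $e_1=(u_1,v)$ and each function $\chi:\Sigma'\to\{1,\dots,d\}\times\mathbb Z_r$.

A state consists of an edge $e=(u,v)$ at $v$ and a vector of bounds $z\in\{0,\dots,mr-1\}^d$. The observation is $u$, and the start state is $(e_1,0)$. Action $a$ has the following effect, where $(b,\phi)=\chi(f_e(a))$:

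- The bound $z_b$ moves to the next larger integer congruent to $\phi$ modulo $r$.
- The edge $e$ is replaced by a uniformly random edge at $v$.

The instance is solved when some bound is at least $mr$. The construction has polynomial size.

*Completeness.* Suppose that a labeling satisfies every edge, and let $\pi$ play the label of $u$. On a given training instance, $\pi$ always produces the same pair $(b,\phi)$. Its remaining time is a non-increasing function of $z_b$, and is at most $m+1$. This function is a certificate, so $V(\pi,x)\le m+1$.

*Soundness.* Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Run any policy $p$ for $L$ steps on a uniformly random training instance, ignoring termination. Let $\beta_t=f_{e_t}(a_t)$.

Given $v$, the labels $\beta_t$ are independent and identically distributed, and they are independent of $\chi$. Consider the random labeling that labels each $u$ according to $p(\cdot\mid u)$, and each $v$ by an independent sample from this conditional distribution. The expected fraction of edges it satisfies is $\Pr[\beta_1=\beta_2]$, so this probability is at most $\delta$. Hence $\beta_1,\dots,\beta_L$ are distinct with probability at least $1-1/r$.

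Conditioned on this event, the pairs $\chi(\beta_t)$ are independent and uniform. The increments of each $z_b$ are then independent. Each is zero with probability $1-1/d$, and otherwise uniform on $\{1,\dots,r\}$.

After $L$ steps, $z_b$ has mean at most $m(r-1)$ and variance at most $Lr^2/d\le2mr^2$. By Chebyshev's inequality and a union bound, some bound reaches $mr$ with probability at most $2dr^2/m=1/r$. The average running time of $p$ is therefore at least $(1-2/r)L$.

The gap $(1-2/r)L/(m+1)$ tends to $2d$ as $r\to\infty$. Running times of explicit policies can be computed in polynomial time, so the first statement follows.

The same gap holds for true running times, because $T\le V$. True running times do not change if we declare $z_1+\dots+z_d$ to be the only bound. Since $d$ was arbitrary, the last statement follows. □

## 5 Exploiting Features Online

### 5.1 Competing with policies

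Instances $x_1,\dots,x_n$ now arrive one at a time. Each comes with the non-empty set $F_i$ of those of $M$ Boolean features that are true for it. Let $I_j=\{i:j\in F_i\}$.

As in [1], we impose a time cap $B$. We assume that $\tau_a\le B$ for all $a$, and an execution starts no new action once $B$ time units have elapsed. It therefore lasts less than $2B$.

The algorithm occasionally executes its policy twice on the same instance. The first execution supplies the measure of credit, and the second supplies the transitions to be credited. The weight update is a standard one for sleeping experts [10, 11].

---

**Algorithm CREDIT$^{se}$**

Initialization: set $W(j,\pi)=1$ for each feature $j$ and each $\pi\in\Pi$. Let $R=2dBk/\epsilon$.

For $i$ from 1 to $n$:

1. Let $w_i$ be the average of the policies $\pi\in\Pi$, weighted by $\sum_{j\in F_i}W(j,\pi)$. Let $p_i=(1-\epsilon)w_i+\epsilon\,\pi_{\rm unif}$.
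2. Execute $p_i$ on $x_i$. Let $\hat\nu$ record the time spent in each state.
3. With probability $\epsilon$, execute $p_i$ on $x_i$ again, independently, obtaining $s_0,a_0,s_1,\dots$. Define
$$\hat g_i(\pi)=\frac1R\sum_t\frac{\pi(a_t\mid s_t)}{p_i(a_t\mid s_t)}\bigl(C_{\hat\nu}(s_t)-C_{\hat\nu}(s_{t+1})\bigr),$$
and multiply $W(j,\pi)$ by $1+\epsilon(\hat g_i(\pi)-\hat g_i(w_i))$ for all $j\in F_i$ and $\pi\in\Pi$.

---

Computing $\hat g_i$ requires only the observations, actions and bounds of the two executions.

**Theorem 5.** *Let $0<\epsilon\le\frac1{10}$, and let $\mathrm{cost}_i$ be the total time **CREDIT**$^{se}$ spends executing actions on $x_i$. Simultaneously for every feature $j$ and every $\pi$ in the convex hull of $\Pi$,*

$$\mathbb E\Bigl[\sum_{i\in I_j}\mathrm{cost}_i\Bigr]\ \le\ 2d\,(1+5\epsilon)\sum_{i\in I_j}V(\pi,x_i)+\frac{2Bk\ln(M|\Pi|)}{\epsilon^3}.$$

*Proof.* The credits in step 3 are non-negative and sum to at most $2dB$. The importance weights are at most $k/\epsilon$. Hence $\hat g_i$ takes values in $[0,1]$.

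By the choice of $w_i$, each update preserves the total weight. So $W(j,\pi)\le M|\Pi|$ at all times. For $y=\hat g_i(\pi)-\hat g_i(w_i)$, we have $\ln(1+\epsilon y)\ge\epsilon y-\epsilon^2y^2$ and $y^2\le\hat g_i(\pi)+\hat g_i(w_i)$. Summing over the rounds in $I_j$ that have an update gives

$$(1-\epsilon)\sum_i\hat g_i(\pi)\ \le\ (1+\epsilon)\sum_i\hat g_i(w_i)+\frac{\ln(M|\Pi|)}{\epsilon}.\tag{1}$$

By linearity, (1) extends to the convex hull of $\Pi$.

Let $\nu_i$ be the occupation measure of the capped execution of $p_i$, given the earlier rounds, and let $T_i=|\nu_i|$. The two executions are independent, and $C_{\hat\nu}$ has mean $C_{\nu_i}$. The count of actions used in Lemma 1 then shows that $R\,\hat g_i(\pi)$ has conditional mean $G_{\nu_i}(\pi)$.

Lemma 1 gives $G_{\nu_i}(w_i)\le dT_i/(1-\epsilon)$. Each round has an update with probability $\epsilon$. Taking expectations in (1) and applying Lemma 2, we obtain

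$$\mathbb E\sum_{i\in I_j}\frac{T_i^2}{2V(\pi,x_i)}\ \le\ \kappa d\;\mathbb E\sum_{i\in I_j}T_i+d\Delta,\tag{2}$$

where

$$\kappa=\frac{1+\epsilon}{(1-\epsilon)^2},\qquad\Delta=\frac{2Bk\ln(M|\Pi|)}{\epsilon^3(1-\epsilon)}.$$

Substituting $T^2/(2V)\ge2\kappa dT-2\kappa^2d^2V$ into (2) yields

$$\mathbb E\sum_{i\in I_j}T_i\le2\kappa d\sum_{i\in I_j}V(\pi,x_i)+\Delta/\kappa .$$

Finally, $\mathbb E[\mathrm{cost}_i]=(1+\epsilon)\,\mathbb E[T_i]$ and $(1+\epsilon)\kappa\le1+5\epsilon$. □

The algorithm stores $M|\Pi|$ weights. For the class of all $k^{|\mathcal O|}$ maps from observations to actions, $Mk|\mathcal O|$ weights suffice. Keep a separate table for each observation, and update it using only the terms of $\hat g_i$ with that observation. Summing (1) over the tables proves the theorem with $|\mathcal O|\ln(Mk)$ in place of $\ln(M|\Pi|)$.

For example, suppose that the observation is the rounded gap between the bounds. The algorithm then competes, on large instances, with the best rule for choosing a heuristic from the gap. At the same time it competes, on structured instances, with a possibly different rule.

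### 5.2 Competing with schedules

A portfolio should also know when to abandon one policy and try another. Let $B=2^J$. Assume that $(h,2^\ell)$ is an action for every heuristic $h$ and every $\ell\le J$, and that $\Pi$ contains the constant policies.

**Definition (schedule of policies).** *A schedule of policies is a sequence $S=\langle(\pi_1,t_1),(\pi_2,t_2),\dots\rangle$, where $\pi_r\in\Pi$ uses only actions of duration at most $t_r$. Its nominal cost on $x$ is*

$$L(S,x)=\int_0^B\bigl(1-H_x(t)\bigr)^+dt,\qquad\text{where}\quad H_x(t)=\sum_{r:\ t_1+\dots+t_r\le t}\frac{t_r}{V(\pi_r,x)}.$$

In particular, $L(S,x)\le t_1+\dots+t_r$ whenever $t_r\ge V(\pi_r,x)$.

This benchmark covers the schedules of [1] with integer times, in both the restart and the suspend-and-resume model. Given such a schedule $S^\circ$, we convert its first $B$ time units as follows. Append the action $(h,1)$ whenever a run of $h$ begins. Append $(h,2^\ell)$ whenever a run of $h$ begins its time unit number $2^{\ell-1}+1$.

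A run that has received $\tau$ time units has then generated fresh runs of total length less than $4\tau$. One of them has length at least $\tau$. When runs do not interact, $t_r/V(\pi_r,x)$ is the success probability of the $r$-th run. So $(1-H_x(t))^+$ is at most the probability that all runs completed by time $t$ fail. Thus $L(S,x)$ is at most 4 times the expected running time of $S^\circ$.

Our algorithm keeps one copy of **CREDIT**$^{se}$ for each $\ell=0,\dots,J$, with $\epsilon=\frac1{10}$. Copy $\ell$ has cap $2^\ell$. It uses the actions of duration at most $2^\ell$, and the policies in $\Pi$ supported on those actions. Every instance goes first to copy 0. If step 2 of copy $\ell<J$ does not solve it, it is passed to copy $\ell+1$, which starts afresh.

**Theorem 6.** *For this algorithm, simultaneously for every feature $j$ and every schedule of policies $S$,*

$$\mathbb E\Bigl[\sum_{i\in I_j}\mathrm{cost}_i\Bigr]\ \le\ O(d)\sum_{i\in I_j}L(S,x_i)+O\bigl(Bk\ln(M|\Pi|)\bigr).$$

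*Proof.* Let $n_\ell$ be the expected number of instances in $I_j$ that reach copy $\ell$. Define

$$U(t)=\sum_{i\in I_j}\bigl(1-H_{x_i}(t)\bigr)^+,\qquad L=\int_0^BU(t)\,dt=\sum_{i\in I_j}L(S,x_i).$$

Conditioned on the randomness of the lower copies, the input of copy $\ell$ is a fixed sequence. So (2) applies to it, with $\kappa\le\frac32$. Let $\phi_i$ be the conditional probability that step 2 of this copy fails on $x_i$. Then $2^\ell\phi_i\le T_i\le2^{\ell+1}$. For every policy $\pi$ available to the copy, (2) gives

$$\mathbb E\sum_i\frac{\phi_i^2}{V(\pi,x_i)}\le\frac{6d}{2^\ell}\,(n_\ell+\Delta'),\qquad\Delta'=O\bigl(k\ln(M|\Pi|)\bigr).$$

Here the sum is over the instances in $I_j$ that reach the copy.

Let $u_\ell=2^\ell/(96d)$. Apply the last inequality to each stage of $S$ that ends by time $u_\ell$, multiply by $t_r$, and add. This yields

$$\mathbb E\sum_i\phi_i^2\,H_{x_i}(u_\ell)\le\frac{n_\ell+\Delta'}{16}.$$

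Since $\phi\le2\phi^2+\frac18$, we have $\phi\le(1-H)^++2H\phi^2+\frac18$ for all $\phi\in[0,1]$ and $H\ge0$. Therefore

$$n_{\ell+1}\le U(u_\ell)+\tfrac14n_\ell+\tfrac18\Delta' .$$

The function $U$ is non-increasing, so $\sum_\ell u_\ell U(u_\ell)\le2L$. Also $n_0\le L$, because $t_1\ge1$. Writing $Z=\sum_{\ell\le J}2^\ell n_\ell$, we obtain

$$Z\le L+384\,dL+\tfrac12Z+\tfrac14B\Delta' .$$

The expected total cost is at most $2.2\,Z$, which proves the theorem. □

## 6 Anytime Objectives and Richer Information

### 6.1 Anytime objectives

Suppose that time spent in state $s$ incurs loss at rate $\lambda(s)\in(0,1]$, and that we wish to minimize the total loss. For example, $\lambda$ could be the relative gap between the upper and lower bounds. The corresponding certificates satisfy $D_\pi\Psi\ge\lambda$.

Replace $\tau_a$ by $\lambda(s)\tau_a$ in the definitions of $K_\pi$ and of the occupation measure. This does not change how a policy is executed, because $\lambda(s)$ cancels when the action probabilities are normalized. The proofs of Proposition 1 and Lemmas 1 and 2 are unchanged, and a capped execution still has loss less than $2B$. Hence Theorems 3 and 5 hold for total loss with the same constants. In the online case, the losses along an execution must be known when it ends.

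### 6.2 Arbitrary shared information

For $d\ge2$, it is a restriction to require that the certificate be a sum. Some shared information, such as a set of learned clauses, is also not naturally described by a few numbers.

We now let $q(s)$ lie in an arbitrary partial order. Transitions satisfy $q(s)\preceq q(s')$, and $q(\top)$ is strictly above all other values. A certificate may be *any* non-increasing function of $q$ that vanishes at $\top$ and satisfies $D_\pi\Psi\ge1$. As in Proposition 1, $V=T$ for every policy whose remaining time is a non-increasing function of the shared information.

**Theorem 7.** *If $q$ takes at most $N$ values on each instance, then the guarantee of Theorem 3 can be achieved with $\ln N+3$ in place of $d$.*

*Proof.* We change only the definition of credit. Let $m(s)=(\sum_ap(a\mid s)/\tau_a)^{-1}$ be the expected duration of a step of $p$ from $s$. Let $s_0,\dots,s_{L-1}$ be the unsolved states along an execution of $p$. Set $Y=\sum_tm(s_t)$, so that $\mathbb E[Y]=T(p,x)$. Define

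$$\Gamma(\pi)=\sum_{t\le u<L}m(s_t)\,m(s_u)\sum_{s':\ q(s')\not\preceq q(s_u)}K_\pi(s_t,s').$$

This is linear in $\pi$, with non-negative coefficients. Let $\nu_s$ be the occupation measure of $p$ started from $s$. By the Markov property,

$$\mathbb E[\Gamma(\pi)]=\sum_{s,s',s''}\nu_{s_0}(s)\,K_\pi(s,s')\,\nu_s(s'')\,\mathbf 1[q(s')\not\preceq q(s'')],$$

which can be computed in polynomial time.

*Credit of a competitor.* Regard the indices $0,\dots,L-1$ as states, each with bound equal to its index, and regard $L$ as the solved state. Redirect each transition from $s_t$ to $s'$ to the first index $u\ge t$ with $q(s')\preceq q(s_u)$, or to $L$ if there is none.

Any certificate $\Psi$ gives a certificate $t\mapsto\Psi(s_t)$ for the redirected rates. Moreover, $\Gamma(\pi)$ is the credit of §3 for the measure $t\mapsto m(s_t)$. The proof of Lemma 2 applies to these rates with $d=1$, and gives

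$$\Gamma(\pi)\ge\frac{Y^2}{2V(\pi,x)}.$$

*Credit of $p$.* For a value $z$, let $h_t(z)$ be the conditional probability that $q(s_{t+1})\not\preceq z$, given $s_t$. Let $\Lambda(z)$ be the sum of $h_t(z)$ over all $t$ with $q(s_t)\preceq z$, and let $\Lambda=\max_z\Lambda(z)$. Since $m(s)K_p(s,\cdot)$ is the one-step transition law of $p$, we have $\Gamma(p)\le Y\Lambda$.

Because $(1-h)e^h\le1$, the process

$$\mathbf 1[q(s_t)\preceq z]\,\exp\Bigl(\sum_{t'<t}h_{t'}(z)\Bigr)$$

is a non-negative supermartingale. The last term of $\Lambda(z)$ is at most 1, so the maximal inequality gives $\Pr[\Lambda(z)>1+y]\le e^{-y}$. By a union bound, $\Pr[\Lambda>1+\ln N+y]\le e^{-y}$. Hence $\sqrt{\mathbb E[\Lambda^2]}\le\ln N+3$. Writing $y_x=\sqrt{\mathbb E[Y^2]}\ge T(p,x)$, we get $\mathbb E[\Gamma(p)]\le(\ln N+3)\,y_x$.

*The algorithm.* Run **CREDIT** with $g_t$ proportional to $\sum_x\mathbb E[\Gamma_x(\cdot)]$, scaled so that $\langle g_t,p_t\rangle=1$. As before, some round has $\langle g_t,\pi\rangle\le1+4\epsilon$. In that round,

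$$\frac{(\sum_xy_x)^2}{2\sum_xV(\pi,x)}\ \le\ \sum_x\frac{y_x^2}{2V(\pi,x)}\ \le\ (1+4\epsilon)(\ln N+3)\sum_xy_x .$$

Dividing by $\sum_xy_x$ proves the theorem. □

With $r=4$, the instances of Theorem 4 have gap $\Omega(d)$ and $\ln N=O(d\log d)$. So the dependence on $N$ cannot be improved by more than a factor $O(\log\log N)$ unless P = NP.

## 7 Related Work

To our knowledge, no general approximation guarantee was previously known for scheduling heuristics that influence one another. We discuss the closest work in three groups.

### 7.1 Scheduling approaches

The guarantees of [1, 3, 4] descend from the analysis of MIN-SUM SET COVER [2]. They require diminishing returns, which fails when one run enables another. Chawla *et al.* [12] study covering with feedback. There a run can reveal information to the scheduler, but it does not change what other runs can achieve.

### 7.2 Machine learning approaches

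Our problem is a case of agnostic reinforcement learning. Conservative policy iteration [13] also optimizes a linearization of the current policy's performance. Its global guarantee needs a reset distribution that covers the competitor's states, and a policy class that can approximate greedy improvement. Without further assumptions, agnostic policy learning can require exponentially many samples, even with resets [14]. We use neither condition. Instead we use monotone bounds, a certified benchmark and a constant ratio.

The functional $G_\nu$ is quadratic in $\nu$, so Lemma 2 bounds a running time from below by a kind of capacity. In form it resembles the theorem of Benjamini, Pemantle and Peres [15], which estimates hitting probabilities by a capacity to within a factor of 2.

### 7.3 Cooperative approaches

The benefits of cooperation among solvers were demonstrated by Clearwater *et al.* [16]. Amadini and Stuckey [17] evaluated portfolios that pass bounds from one solver to the next. Dynamic algorithm configuration [18] poses the general control problem and addresses it empirically.

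Credit assignment is a long-studied issue in adaptive operator selection. Like our rule, the rank-based rules of Fialho *et al.* [19] are invariant under monotone rescaling of the objective. Running-time theorems for parameter control mostly concern particular algorithms on particular benchmark functions [20]. Our benchmark comes from the drift analysis used in that literature [5].

## 8 Conclusions

This paper gave guarantees for portfolios that share information and react to it. The main findings are as follows.

1. Measuring improvements by the portfolio's own running time reduces cooperative, dynamic scheduling to online linear optimization.
2. With $d$ shared bounds, the reduction loses a factor $2d$ against certified running time. No polynomial-time algorithm can find policies with a better ratio unless P = NP.
3. The same ratio is attainable online, for every feature at once, using only the executions that the portfolio performs.

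Two questions remain. We did not optimize the constant in Theorem 6, and we do not know the best ratio against schedules of policies. We also do not know when the online guarantee can be obtained using only a classification oracle for $\Pi$.
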